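# The Cost of Learning an Unknown System From Black-Box Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner answers questions about an unknown system with the help of a pool of candidate models, and it sees both the system and the candidates only through limited observations. Earlier work decided, for three noiseless modes of observation, whether such a learner can eventually stop making mistakes. We determine how many mistakes it must make, for every goal and every pair of observation modes described by finite sets. Measurements of the system may be noisy, and the best candidate may sometimes be wrong. For $T$ questions and $N$ candidates, with $N$ superpolynomial in $T$, a one-round mutual-information formula gives the optimum, including its leading constant. We then find all possible rates. When one candidate is exact, every nontrivial problem costs on the order of $T^\beta(\ln N)^{1-\beta}$. The exponents that occur are exactly $0$ and the numbers $2/(H+2)$, where $H$ is the largest expected absorption time of a fair coin-flipping walk on a finite directed graph. This list begins $1,2/3,4/7,\ldots$, has a gap just below $1/2$, and contains every rational in $[0,2/5]$. If the candidates can be inspected completely, only $0$ and $1$ remain.

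## 1 Introduction

A scientist rarely sees an unknown system whole. An assay returns one noisy reading, and a text corpus shows one of many acceptable continuations of a sentence. The models that might explain the system can be just as hard to inspect. A numerical solver returns one of several solutions, and a language model returns the continuation it prefers.

*The Learnability of an Unknown System From Input-Output Data* (Anonymous, n.d.), which we call the source paper, builds a theory around this two-sided limitation. It considers a ground-truth map $\mathcal M_*$ and candidate models $\mathcal M_1,\mathcal M_2,\ldots$, each side observed passively, actively, or by testing. For 81 combinations of goal, map type, and access, it decides whether some learner is eventually always correct. It assumes noiseless data and an exact candidate, and it gives no bound on the mistakes made along the way.

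Someone choosing between two instruments needs more than this yes-or-no verdict. A solvable task may be expensive, and an unsolvable one may require only a few mistakes in a very long run. We therefore ask how the number of mistakes depends on the two modes of observation together.

**Meaning of cost.** The cost of a problem is the least expected total loss that a learner can guarantee over $T$ questions, against every pool of $N$ candidates. The learner is never told its losses. As with universal solvability, nothing is assumed about how a map's values at different inputs are related.

**Contribution and scope.** We prove a formula for the cost that is exact to leading order (Theorem 1). We also determine exactly which growth rates the cost can have (Theorem 2). Every rate strictly between logarithmic and linear is caused by incomplete access to the *candidates* (Theorem 3), so these rates are invisible in models where the learner can evaluate its hypotheses completely.

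### 1.1 Related work

Learning in the limit goes back to Gold (1967), and generation in the limit to Kleinberg & Mullainathan (2024). Rossegger et al. (2024) characterize identification in the limit when both a target and its candidates are revealed gradually. These results are qualitative.

Mistake bounds for pools of experts are classical (Littlestone & Warmuth, 1994). Joshi et al. (2025) obtain guarantees logarithmic in $N$ when the learner sees only one correct answer per question. Related models are studied by Kleinberg et al. (2026), Pour et al. (2026), and Shao et al. (2026). In these works, the hypotheses are fully visible.

Classifications are known for several kinds of partial feedback. Apple tasting (Helmbold et al., 2000; Raman et al., 2024; Chase & Mehalel, 2024) and ambiguous online learning (Kosoy, 2025) have the exponents $0$, $1/2$, and $1$. Regret in finite partial monitoring has the exponents $0$, $1/2$, $2/3$, and $1$ (Bartók et al., 2014), while infinite outcome spaces allow a continuum (Lattimore, 2022). Here, problems described by finite sets already give a set of exponents that is dense in an interval.

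Our upper bound uses exploration by optimization (Lattimore & György, 2021; Foster et al., 2022; Xu & Zeevi, 2023; Liu et al., 2025). The new parts are a lower bound with the same leading constant and the classification of the resulting rates. Appendix B gives further credits.

### 1.2 Limitations and core assumptions

The input space may be continuous, but a map has finitely many possible behaviors at each input. This covers the source paper's prediction and verification goals for finite output spaces. We do not treat identification or infinite output spaces.

Observations of candidates may be incomplete and adversarial, but they carry no random noise. Our finite-horizon lower bounds require $\ln N$ to be large compared with $\ln T$, as it is when the pool consists of all settings of a large network. We make no claim of computational efficiency.

### 1.3 Summary of our results and main takeaways

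Section 2 defines the game. Section 3 shows that the two modes of observation enter the cost through the mutual information between what is seen of the right candidate and what is seen of the ground truth. Sections 4 and 5 find the exponents $\beta$ for which the cost, given an exact candidate, can have order $T^\beta(\ln N)^{1-\beta}$.

| Candidates | Ground truth | Exponents that occur |
|---|---|---|
| fully visible | any observation | $0$ and $1$ |
| partly visible | noiseless | $0$ and $1/k$, for integers $k\ge1$ |
| partly visible | possibly noisy | $0$ and $2/(H+2)$, for maximal absorption times $H$ |

## 2 What can be seen of a map at one input?

**Standing assumptions.** The input space $\mathcal X$ is infinite. A map $\mathcal M$ assigns to each $f\in\mathcal X$ a *behavior* $\mathcal Mf$ in a finite set $\mathcal B$. For set-valued maps, $\mathcal B$ is a family of subsets of an output space $\mathcal Y$. Information is measured in nats.

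**Definition 1** (Goal). *A goal is a finite set $\mathcal A$ of answers and a loss $\ell:\mathcal A\times\mathcal B\to[0,1]$. It is nontrivial if no answer has zero loss on every behavior.*

Prediction has $\mathcal A=\mathcal Y$ and $\ell(a,b)=\mathbf 1[a\notin b]$. Verification adds the answer "empty," which is correct exactly when $b=\emptyset$.

**Definition 2** (Observing a candidate). *Each behavior $b$ allows a finite nonempty set $\mathcal U(b)$ of reports, and $\mathcal U=\bigcup_b\mathcal U(b)$. Observing a candidate returns an allowed report chosen by the adversary. Candidates are transparent if every report is allowed by only one behavior.*

A report might be one valid output, a subset of the valid outputs, or the replies to all queries that an interface supports. For finite $\mathcal Y$, the source paper's active and testing modes are transparent.

**Definition 3** (Observing the ground truth). *There are finite sets $\mathcal E$ of experiments and $\mathcal V$ of outcomes. A response rule $Q$ gives a distribution $Q_e$ on $\mathcal V$ for each $e\in\mathcal E$. Each behavior $b$ allows a finite nonempty set $\mathcal Q(b)$ of response rules. Observation is noiseless if there is one experiment and every rule is a point mass.*

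In the noiseless case, each behavior simply allows a set $\mathcal V(b)$ of outcomes. Several exact tests, all of which the learner may perform, count as one experiment. An *inference problem* consists of the data in Definitions 1–3.

**The game.** The adversary secretly chooses an index $j_*\le N$. Each round $t=1,\ldots,T$ has four steps.

1. **Adversary's input.** The adversary chooses a new input $f_t$. It secretly fixes the behaviors of all maps there and a rule $Q^t\in\mathcal Q(\mathcal M_*f_t)$.
2. **Observations from the candidates.** The learner receives a report $u_{i,t}\in\mathcal U(\mathcal M_if_t)$ for every $i\le N$.
3. **Answer.** The learner gives an answer $a_t$ and incurs the hidden loss $\ell(a_t,\mathcal M_*f_t)$.
4. **Observation from the ground truth.** The learner chooses an experiment $e_t$ and sees an outcome $v_t\sim Q^t_{e_t}$.

Both players may randomize and adapt to earlier rounds.

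**Definition 4** (Cost). *$\operatorname{Cost}(T,N,L)$ is the infimum over learners of the worst-case expected total loss, over adversaries for which the expected number of rounds with $\mathcal M_{j_*}f_t\ne\mathcal M_*f_t$ is at most $L$.*

## 3 How much loss is unavoidable?

A *situation* is a triple $w=(b,u,Q)$ with $b\in\mathcal B$, $u\in\mathcal U$, and $Q\in\mathcal Q(b)$. It records the true behavior, the report of candidate $j_*$, and the response rule in one round. It is *faithful* if $u\in\mathcal U(b)$.

Draw a situation from a distribution $\mu$. Let $U$ be its report and $V_e$ the outcome of experiment $e$. Define

$$
R(\mu)=\min_{a}\mathbb E_\mu\,\ell(a,b),\qquad
I(\mu)=\max_e I(U;V_e),\qquad
c(\mu)=\mu(\text{not faithful}).
$$

Allowing finite mixtures with weights $\theta_z$, put

$$
\Psi(\rho,\eta)=\max\Big\{\sum_z\theta_zR(\mu_z):\ \sum_z\theta_zI(\mu_z)\le\rho,\ \ \sum_z\theta_zc(\mu_z)\le\eta\Big\}.
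$$

This function is nonnegative, concave, and nondecreasing on $[0,\infty)^2$.

**Theorem 1.** *Fix an inference problem and let $K=|\mathcal A||\mathcal E||\mathcal U|$. For all $T,N,L$,*

$$
\operatorname{Cost}(T,N,L)\le T\,\Psi\Big(\frac{\ln N}{T},\frac LT\Big).
$$

*If $0<\varepsilon\le1/10$ and $\ln N\ge\varepsilon^{-3}\ln(KT/\varepsilon)$, then*

$$
\operatorname{Cost}(T,N,L)\ge(1-10\varepsilon)\,T\,\Psi\Big(\frac{\ln N}{T},\frac LT\Big)-\varepsilon .
$$

**Proof idea.** The learner keeps weights on the candidates and pays for its losses by increasing the logarithm of the right candidate's weight. This logarithm can rise by at most $\ln N$. For the lower bound, the adversary draws all candidates independently from an optimal distribution. Each round then reveals at most about $I(\mu)$ nats concerning $j_*$. Until nearly $\ln N$ nats have accumulated, the right candidate has very little posterior weight. The learner's answer and experiment are therefore almost independent of its report.

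The full proof is in Appendix C. Since mutual information is symmetric, the formula has an immediate consequence.

**Corollary 1** (Reciprocity). *For noiseless observation, exchanging the sets $\mathcal U(b)$ and $\mathcal V(b)$ leaves $\Psi(\cdot,0)$ unchanged. Thus, when $L=0$ and $\ln N/\ln T\to\infty$, exchanging the ways in which the candidates and the ground truth are observed leaves the cost unchanged to leading order.*

This holds although the learner sees $N$ candidates before answering and only one ground truth afterward.

## 4 Which rates are possible?

From now on $L=0$, and we write $\Psi(\rho)=\Psi(\rho,0)$. The notation $\asymp$ hides positive constants that depend only on the inference problem.

**Definition 5.** *A coin graph is a finite directed graph in which every vertex is a sink or has exactly two outgoing edges, and from every vertex a sink can be reached. Loops and parallel edges are allowed. Let $h(i)$ be the expected number of steps needed to reach a sink from $i$ when edges are chosen by fair coin flips. The set $\mathcal H$ consists of the numbers $\max_i h(i)$ over all coin graphs.*

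**Theorem 2.**

1. *Every nontrivial inference problem has an exponent*
$$\beta\in\mathcal S:=\{0\}\cup\Big\{\frac2{H+2}:H\in\mathcal H\Big\}$$
*such that $\Psi(\rho)\asymp\rho^{1-\beta}$ for $0<\rho\le1$. Consequently, there is a constant $C$ such that*
$$\operatorname{Cost}(T,N,0)\asymp T^\beta(\ln N)^{1-\beta}\quad\text{whenever }T\ge2\text{ and }C\ln T\le\ln N\le T.$$
2. *Every $\beta\in\mathcal S$ is the exponent of a problem with zero-one loss and a single experiment.*
3. *All members of $\mathcal S$ are rational, and every rational in $[0,2/5]$ belongs to $\mathcal S$. The members that are at least $8/17$ are exactly $8/17$, $1/2$, and*
$$1,\ \frac23,\ \frac47,\ \frac8{15},\ \ldots,\ \frac{2^j}{2^{j+1}-1},\ \ldots$$

**Proof idea.** For each answer, the adversary needs a scenario in which that answer loses and the outcomes look almost normal. An outcome of probability $y$ can be perturbed by about $\sqrt{ty}$ at information cost $t$. The affordable $t$ is a small multiple $m$ of the scenario's loss $y'$. Linear programming duality shows that, in an optimal construction, every small probability is limited in this way by two others. Taking logarithms turns $\sqrt{myy'}$ into "one plus the average of two values," which is the equation for an absorption time. Conversely, every coin graph can be built into a noisy instrument.

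Appendix D contains the proof. Appendix A.2 gives a problem with two outputs in which an arbitrarily small amount of noise moves the exponent from $1/2$ to $2/3$.

## 5 Where do the intermediate rates come from?

Suppose that observation is noiseless. Call a report and an outcome *compatible* if some behavior allows both.

**Definition 6.** *A ladder of height $k$ assigns to each answer $a$ a level $\lambda(a)\in\{1,\ldots,k\}$, a behavior $b_a$ with $\ell(a,b_a)>0$, a report $u_a\in\mathcal U(b_a)$, and an outcome $v_a\in\mathcal V(b_a)$. It is required that $u_a$ and $v_{a'}$ be compatible whenever $\lambda(a)\le\lambda(a')$.*

To compare with universal solvability, consider also the *unending game*. It has $L=0$, infinitely many rounds, and a countable pool. In each round the learner requests finitely many reports.

**Theorem 3.** *Fix a nontrivial inference problem.*

1. *If the candidates are transparent, then $\beta\in\{0,1\}$.*
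2. *If observation is noiseless, then $\beta=1/k$, where $k$ is the least height of a ladder. If there is no ladder, then $\beta=0$.*
3. *If $\beta=0$, one learner has expected total loss $O(1+\ln j_*)$ in the unending game. If observation is noiseless and $\beta>0$, every learner has infinite expected total loss on some instance of that game.*

**Proof idea.** A transparent report determines the loss of every answer, so it cannot hide a rare loss. Without noise, the relevant constraint is that an outcome incompatible with a report must be rare. Each level of a ladder then costs one whole factor of $m$.

The proof is in Appendix E. For noiseless problems, part 3 says that whenever a finite total loss can be guaranteed, a logarithmic one can.

## 6 Conclusion

For large pools, the cost of learning from black-box candidates is determined by an optimization over one input. The formula lets us compare instruments, interfaces, and degrees of misspecification on a common scale. With visible candidates, learning is either logarithmic or linear. Hiding part of each candidate creates the intermediate rates, and noise makes their exponents dense in an interval.

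# A Applications

In these examples, the behaviors are the nonempty subsets of $\mathcal Y$.

## A.1 Learning from demonstrations

Let $|\mathcal Y|=d\ge2$, and let the goal be prediction. Candidates are transparent, and the ground truth shows one valid output. Put $\kappa_d=d\ln\frac d{d-1}$.

Take a faithful $\mu$ with $R(\mu)>0$, and let $\nu$ be the law of the outcome. The outcome always lies in $b$, so

$$
I(\mu)\ge\mathbb E[-\ln\nu(b)]\ge\sum_{g}\Pr(g\notin b)\ln\frac1{1-\nu(g)}\ge\kappa_dR(\mu).
$$

The middle step uses $\nu(b)\le\prod_{g\notin b}(1-\nu(g))$, and the last uses Jensen's inequality. Equality holds when $b$ omits one uniformly random output and the outcome is uniform on $b$. Hence $\Psi(\rho)=\rho/\kappa_d$ for $\rho\le\kappa_d/d$.

For $\ln T\ll\ln N\le T\kappa_d/d$, the optimal randomized mistake bound for the problem of Joshi et al. (2025) is therefore asymptotic to $(\ln N)/\kappa_d$.

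## A.2 A noisy test

Let $\mathcal Y=\{1,2\}$, with prediction as the goal. A candidate reports its smallest valid output. The single experiment tests whether $2$ is valid, and its result is flipped with probability $\delta<1/2$.

If $\mu$ gives masses $x_1,x_2$ to $\{1\},\{2\}$, then $R=\min(x_1,x_2)$. Moving mass from either singleton to $\{1,2\}$ does not increase $I$, by convexity for $\{1\}$ and by data processing for $\{2\}$. We may thus take $x_1=x_2=x$. Expansion gives $I\sim x^2$ when $\delta=0$, and $I\sim\frac{(1-2\delta)^2}{2\delta(1-\delta)}x^3$ otherwise. For $\ln T\ll\ln N\ll T$,

$$
\operatorname{Cost}\sim
\begin{cases}
\sqrt{T\ln N},&\delta=0,\\[2pt]
\Big(\dfrac{2\delta(1-\delta)}{(1-2\delta)^2}\,T^2\ln N\Big)^{1/3},&0<\delta<1/2.
\end{cases}
$$

## A.3 Predicting a list

Let $\mathcal Y=\{1,\ldots,k\}$ with $k\ge2$. A candidate reports its smallest valid output, and the ground truth shows its largest. The learner lists $k-1$ outputs, at least one of which must be valid.

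The list omitting $a$ fails only on $\{a\}$, so a ladder must have $u_a=v_a=a$. Report $a$ and outcome $a'$ are compatible exactly when $a\le a'$. Levels must therefore increase strictly, and $\beta=1/k$.

# B Result provenance

| Ingredient | Relation to earlier work |
|---|---|
| Choosing the action and weight update by minimax | Exploration by optimization, as cited in Section 1.1 |
| Independent random candidates | Random coding (Shannon, 1948) |
| A concave envelope of payoff against information | Appears in repeated games (Gossner & Vieille, 2002) |
| Repeated square roots | Also appear in conic error bounds (Sturm, 2000) |
| The operation $(x+y+1)/2$ | Also generates the fusible numbers, under a restriction absent here (Erickson et al., 2022) |
| Replacing candidates level by level | Extends two-level adversaries such as that of Kosoy (2025) |

Besides textbook probability and convexity, we use two facts from real algebraic geometry (Bochnak et al., 1998). The maximum of a semialgebraic function over a semialgebraic family of sets, when attained, is semialgebraic in the parameter. A semialgebraic function of $m>0$ either vanishes for all small $m$ or is asymptotic to $cm^x$ as $m\downarrow0$, with $c\ne0$ and $x$ rational.

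# C Proof of the cost formula

*Proof of Theorem 1.* Put $\rho=(\ln N)/T$ and $\eta=L/T$.

**Part I: The upper bound.** For $\gamma,\lambda\ge0$, let

$$D(\gamma,\lambda)=\max_\mu\,[R(\mu)-\gamma I(\mu)-\lambda c(\mu)].$$

The triples $(R,I,c)$ have a compact convex hull, so the minimax theorem gives

$$
\Psi(\rho,\eta)=\inf_{\gamma,\lambda\ge0}\,[\gamma\rho+\lambda\eta+D(\gamma,\lambda)].\tag{1}
$$

Fix $\gamma,\lambda$ and $\delta>0$, and write $D=D(\gamma,\lambda)$. Suppose the learner holds a strictly positive probability vector $p$ on the candidates and has received reports $u_1,\ldots,u_N$.

A *move* consists of an answer $a$, an experiment $e$, and a strictly positive probability vector $p^v$ for each outcome $v$. Let $\Omega$ be the finite set of pairs $(i,w)$ in which $w=(b,u_i,Q)$ is a situation. The *charge* of the move at $(i,w)$ is

$$
\ell(a,b)-\lambda\mathbf 1[w\text{ is not faithful}]-\gamma\sum_vQ_e(v)\ln\frac{p^v_i}{p_i}.
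$$

Consider any distribution on $\Omega$. Let $\mathbf i$ be its index, $\xi$ the law of $\mathbf i$, and $\mu$ the law of $w$. Choose $a$ attaining $R(\mu)$ and $e$ attaining $I(\mu)$. Let $p^v$ approach the conditional law of $\mathbf i$ given $V_e=v$. The average charge approaches

$$
R(\mu)-\lambda c(\mu)-\gamma\big[I(\mathbf i;V_e)+\mathrm{KL}(\xi\|p)\big].
$$

This is at most $D$, because $U$ is a function of $\mathbf i$. By separation in $\mathbb R^\Omega$, some finite mixture of moves has expected charge at most $D+\delta$ at every point of $\Omega$.

The learner starts from uniform $p$. In each round it draws a move from such a mixture, plays $a$ and $e$, and replaces $p$ by $p^{v_t}$. The round's situation is fixed before this draw. Sum the charges at index $j_*$. The logarithms telescope to at most $\ln N$, so the expected loss is at most

$$\gamma\ln N+\lambda L+T(D+\delta).$$

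Let $\delta\downarrow0$ and apply (1).

**Part II: A random pool.** Choose a mixture $(\theta_z,\mu_z)$ attaining $\Psi((1-5\varepsilon)\rho,\eta)$. Let $\bar R$ and $\bar I$ be its averages of $R$ and $I$. By concavity,

$$
\bar R\ge(1-5\varepsilon)\Psi(\rho,\eta),\qquad T\bar I\le(1-5\varepsilon)\ln N.\tag{2}
$$

The adversary takes $j_*=J$ uniformly at random. In round $t$, it draws $z_t\sim\theta$ and reveals it, which can only help the learner. It then draws situations $w_{1,t},\ldots,w_{N,t}$ independently from $\mu_{z_t}$.

Candidate $i$ gives the report in $w_{i,t}$. The ground truth uses the behavior and rule in $w_{J,t}$. Each candidate is assigned a behavior allowing its report, and candidate $J$ is assigned the true behavior whenever $w_{J,t}$ is faithful. This respects the budget $L$. By conditioning on its random bits, we may assume that the learner is deterministic.

Under $\mu_z$, let $q_{z,e}(v\mid u)$ and $\nu_{z,e}(v)$ be the conditional and marginal laws of $V_e$. Put

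$$
r_{i,t}=\frac{q_{z_t,e_t}(v_t\mid u_{i,t})}{\nu_{z_t,e_t}(v_t)},\qquad
\Lambda_{i,t}=\prod_{t'\le t}r_{i,t'},\qquad
\bar\Lambda_t=\frac1N\sum_i\Lambda_{i,t}.
$$

Let $\mathcal F_t$ be the learner's history through round $t$. Bayes' rule gives

$$
\alpha_{i,t}:=\Pr(J=i\mid\mathcal F_t)=\frac{\Lambda_{i,t}}{N\bar\Lambda_t}.
$$

Also, $\bar\Lambda_t$ is the density of the history relative to the process in which each outcome is drawn from its marginal $\nu_{z,e}$. Hence

$$\Pr(\bar\Lambda_t<x)\le x.\tag{3}$$

Set $B=\ln(KT/\varepsilon)>1$. Call round $t$ *diffuse* if $\alpha_{J,t-1}\le e^{-2B}$.

**Part III: In a diffuse round, the learner almost ignores the right candidate.** Condition on $\mathcal F_{t-1}$. The new situations are independent given $z_t$, so

$$
\sum_iI\big(w_{i,t};(a_t,e_t)\mid z_t\big)\le\ln(|\mathcal A||\mathcal E|).
$$

Define the *decoupled law* by keeping the law of $(z_t,a_t,e_t)$ and drawing a fresh situation from $\mu_{z_t}$. Let $\Delta_{i,t}$ be its total variation distance from the law of $(z_t,a_t,e_t,w_{i,t})$. Neither law changes if we also condition on $J$. Generating an outcome from the situation and experiment does not increase the distance.

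Pinsker's inequality gives $\sum_i\Delta_{i,t}^2\le K^2$. The posterior weights that are at most $e^{-2B}$ have squares summing to at most $e^{-2B}$. By Cauchy–Schwarz,

$$
\mathbb E\big[\Delta_{J,t}\mathbf 1[t\text{ is diffuse}]\big]\le Ke^{-B}=\varepsilon/T.\tag{4}
$$

We need three estimates under the decoupled law. Write $r$ for the likelihood ratio $q/\nu$ under that law.

First, the expected loss is at least $\bar R$.

Second, for fixed $z,e$, we have $\mathbb Er=\sum_{u,v}\Pr(u\mid v)\,q(v\mid u)\le|\mathcal U|$. Hence $\Pr(r>e^B)\le\varepsilon/T$.

Third, let $s=\varepsilon/B$. For all $x\ge0$,

$$
x^{1+s}\mathbf 1[x\le e^B]-1-(1+s)(x-1)\le s(1+s)e^{sB}\,(x\ln x-x+1).
$$

On $[0,e^B]$, compare second derivatives, noting that both sides and their first derivatives vanish at $1$. Above $e^B$, the left side is negative. Substitute $x=q/\nu$, integrate against the product of the marginals of $U$ and $V_e$, and average over $z,e$. Since $(1+s)e^\varepsilon\le1+3\varepsilon$, we obtain

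$$
\mathbb E\big[r^s\mathbf 1[r\le e^B]\big]\le1+s(1+3\varepsilon)\bar I.\tag{5}
$$

**Part IV: All rounds are probably diffuse.** The variable in (5) lies in $[0,2]$. Under the actual law, therefore,

$$
Y_t=\prod_{t'\le t}r_{J,t'}^s\,\mathbf 1[r_{J,t'}\le e^B]\,\exp\big(-s(1+3\varepsilon)\bar I-2\Delta_{J,t'}\big)
$$

is a nonnegative supermartingale with respect to $(J,\mathcal F_t)$, with $Y_0=1$.

Let $\tau$ be the first round that is not diffuse, or $T+1$ if there is none. Consider four events.

- The event $\sum_{t<\tau}\Delta_{J,t}>1$ has probability at most $\varepsilon$, by (4).
- The event that $r_{J,t}>e^B$ for some $t<\tau$ has probability at most $2\varepsilon$, by the second estimate and (4).
- The event that $\bar\Lambda_t<\varepsilon/T$ for some $t\le T$ has probability at most $\varepsilon$, by (3).
- The event $\max_tY_t>1/\varepsilon$ has probability at most $\varepsilon$, by the supermartingale maximal inequality.

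Suppose that none occurs and $\tau\le T$. By (2) and $2+\ln(1/\varepsilon)\le1/\varepsilon$,

$$
\ln\Lambda_{J,\tau-1}\le(1+3\varepsilon)T\bar I+\frac{2+\ln(1/\varepsilon)}s\le(1-2\varepsilon)\ln N+\frac B{\varepsilon^2}.
$$

Since $\ln N\ge B/\varepsilon^3$, it follows that

$$
\ln\alpha_{J,\tau-1}\le-2\varepsilon\ln N+B/\varepsilon^2+B\le-2B.
$$

Thus round $\tau$ is diffuse, a contradiction. All rounds are therefore diffuse with probability at least $1-5\varepsilon$.

By the first estimate and (4), each round has expected loss at least $(1-5\varepsilon)\bar R-\varepsilon/T$. Summing and using (2) completes the proof. $\square$

# D Proof of the classification of rates

All situations in this appendix are faithful. The letter $C$ denotes a constant that depends only on the problem and may change between lines. For $x,y,t\ge0$, we use

$$
(\sqrt x-\sqrt y)^2\le t/4\ \Longrightarrow\ |x-y|\le t+\sqrt{ty}\ \Longrightarrow\ (\sqrt x-\sqrt y)^2\le4t.\tag{6}
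$$

The first implication follows by factoring $x-y$. For the second, use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ if $y>t$, and $(\sqrt x-\sqrt y)^2\le|x-y|$ otherwise.

**Lemma 1.** *Suppose that every vertex of a finite directed graph is a sink or has two outgoing edges. Let $h\ge0$ vanish at sinks and equal one plus its average over the two successors elsewhere. Then the graph is a coin graph, and $h$ is its expected absorption time.*

*Proof.* Let $X_t$ be the walk and $\tau$ its absorption time. The process $h(X_{t\wedge\tau})+t\wedge\tau$ is a martingale, so $\mathbb E\tau\le h(X_0)$. Since $h$ is bounded, letting $t\to\infty$ gives equality. $\square$

*Proof of Theorem 2.* Write $o=(e,v)$ for an experiment and an outcome. For $m>0$, an *$m$-configuration* consists of:

- for each answer $a$, a report $u_a$ and a distribution $\mu_a$ on situations with that report;
- for each experiment $e$, a distribution $\nu(e,\cdot)$ on outcomes.

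With $\ell_a=\mathbb E_{\mu_a}\ell(a,b)$ and $q_a(e,v)=\mathbb E_{\mu_a}Q_e(v)$, we require

$$
|q_a(o)-\nu(o)|\le m\ell_a+\sqrt{m\ell_a\,\nu(o)}\qquad\text{for all }a,o.\tag{7}
$$

Let $G(m)$ be the maximum of $\min_a\ell_a$ over $m$-configurations. Configurations exist, since all $\mu_a$ may be the same point mass.

**Part I: $G$ determines $\Psi$.** We prove that, for all small $m$,

$$
\Psi(\rho)\le C\big(\rho/m+G(m)\big),\qquad \Psi\big(CmG(m)\big)\ge G(m)/C.\tag{8}
$$

Suppose that $R(\mu)>4|\mathcal U|I(\mu)/m$. For each $a$, choose a report $u_a$ that contributes at least $R(\mu)/|\mathcal U|$ to the expected loss of $a$. Let $\mu_a$ be $\mu$ conditioned on this report, and let $\nu$ consist of the outcome laws under $\mu$. For every $e$,

$$
\mathrm{KL}\big(q_a(e,\cdot)\,\|\,\nu(e,\cdot)\big)\le\frac{I(\mu)}{\Pr(U=u_a)}\le\frac{m\ell_a}4.
$$

Relative entropy dominates $\sum_v(\sqrt{q_a}-\sqrt\nu)^2$, so (6) gives (7). Hence $R(\mu)\le|\mathcal U|G(m)$. Every $\mu$ therefore satisfies

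$$R(\mu)\le4|\mathcal U|I(\mu)/m+|\mathcal U|G(m).$$

Averaging proves the first inequality in (8).

For the second, take an optimal configuration, and assume $G(m)>0$. Fix $a$ and put $t=4m\ell_a$. By (6), $(\sqrt{q_a(o)}-\sqrt{\nu(o)})^2\le t$.

Let $\kappa$ be the least positive entry of any response rule. Delete from $\mu_a$ all situations of mass less than $4t/\kappa$, and renormalize. Call the result $\mu_a'$ and its outcome laws $q_a'$. The deleted mass is at most $Ct$, which is at most $\ell_a/2$ for small $m$. Thus $a$ has loss at least $\ell_a/2$ under $\mu_a'$, and $|q_a'-q_a|\le Ct$.

If $q_a'(o)>0$, then $q_a(o)\ge4t$, so $\nu(o)\ge t$. Together with (7), this gives $(q_a'(o)-\nu(o))^2/\nu(o)\le Ct$. If $q_a'(o)=0$, then $q_a(o)\le Ct$, so $\nu(o)\le Ct$. Bounding relative entropy by the chi-squared divergence yields

$$
\mathrm{KL}\big(q_a'(e,\cdot)\,\|\,\nu(e,\cdot)\big)\le Cm\ell_a.
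$$

Let $Z=\sum_a1/\ell_a$ and $\mu=\sum_a\mu_a'/(Z\ell_a)$. Then $R(\mu)\ge1/(2Z)$. The report is a function of the mixture index $a$, so $I(U;V_e)$ is at most the average of the displayed relative entropies. Hence $I(\mu)\le Cm/Z$. Since $G(m)/|\mathcal A|\le1/Z\le G(m)$, the second inequality follows.

**Part II: The order of $G$ is an absorption time.** We show that either $G$ vanishes near $0$, or $G(m)\asymp m^{H/2}$ for some $H\in\mathcal H$.

There are finitely many assignments $a\mapsto u_a$, and (7) becomes weaker as $m$ grows. It therefore suffices to treat one assignment that admits, for every $m>0$, a configuration with all $\ell_a>0$. Fix such an assignment, and let $G_0$ be the corresponding maximum.

The tuples $((\mu_a)_a,\nu)$ form a polytope $P$. Let $\Phi$ be the list of linear functions $\ell_a$ and $\nu(o)$ on $P$, and let $n$ be its length. These functions take values in $[0,1]$.

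For $\varphi\in\Phi$, let $\bar\varphi(m)$ be its maximum over $m$-configurations. This is a bounded semialgebraic function. Hence either $\bar\varphi(m)\asymp m^{x_\varphi}$ with $x_\varphi\ge0$, or it vanishes near $0$, in which case we put $x_\varphi=\infty$. Write $x_a$ and $x_o$ for the exponents of $\ell_a$ and $\nu(o)$. All $x_a$ are finite.

Now freeze the right sides of (7) at their largest values:

$$
\delta_{a,o}(m)=m\bar\ell_a(m)+\sqrt{m\,\bar\ell_a(m)\,\overline{\nu(o)}(m)}.
$$

Let $P_m\subseteq P$ be defined by the linear inequalities $|q_a(o)-\nu(o)|\le\delta_{a,o}(m)$. It contains every $m$-configuration. Put $\hat\varphi(m)=\max_{P_m}\varphi$.

Average $n$ points of $P_m$, one maximizing each $\varphi$. At this average, every $\varphi$ is at least $\hat\varphi(m)/n\ge\bar\varphi(m)/n$. The average is therefore an $n^2m$-configuration. Consequently,

$$
\bar\varphi(m)\le\hat\varphi(m)\le n\,\bar\varphi(n^2m),\qquad
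G_0(m)\le\min_a\bar\ell_a(m)\le n\,G_0(n^2m).
$$

Thus $\hat\varphi$ has exponent $x_\varphi$, and $G_0(m)\asymp m^{x^*}$, where $x^*=\max_ax_a$.

Regard the tolerances $\delta_{a,o}$ as parameters of the linear program defining $\hat\varphi$. Its dual feasible set does not depend on them. Whenever the program is feasible, its value is therefore the minimum of a fixed finite list of functions

$$c_0+\sum_{a,o}c_{a,o}\delta_{a,o},\qquad c_{a,o}\ge0.$$

Since $\delta_{a,o}(m)\to0$ and $P$ is compact, the program is feasible with all tolerances zero. Its value there is nonnegative, so every $c_0$ is nonnegative too. There is thus no cancellation in these sums. If $0<x_\varphi<\infty$, then $\hat\varphi$ has the same order as one of the tolerances. That is, for some $a$ and $o$,

$$
x_\varphi=\min\Big\{1+x_a,\ \frac{1+x_a+x_o}2\Big\}.\tag{9}
$$

Form a graph on the functions $\varphi$ with $x_\varphi\le x^*$. Those with $x_\varphi=0$ are sinks. For each other vertex, use (9) as follows.

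- If $x_\varphi=1+x_a$, draw one edge to $\ell_a$ and one loop.
- Otherwise, draw edges to $\ell_a$ and $\nu(o)$. In this case $x_o<1+x_a$, so $x_o<x_\varphi$ and $\nu(o)$ is a vertex.

In both cases, $h(\varphi)=2x_\varphi$ equals one plus its average over the two successors. Lemma 1 gives $2x^*\in\mathcal H$, as required.

We can now prove statement 1. If $G(m)\asymp m^{H/2}$, take $m$ in (8) to be a small constant times $\rho^{2/(H+2)}$. This gives $\Psi(\rho)\asymp\rho^{H/(H+2)}$.

If $G$ vanishes near $0$, then (8) gives $\Psi(\rho)\le C\rho$. By nontriviality, the uniform distribution on faithful situations has $R>0$. Concavity then gives $\Psi(\rho)\ge\rho/C$ for $\rho\le1$.

The assertion about the cost follows from Theorem 1 with $\varepsilon=1/20$.

**Part III: Every coin graph occurs.** Appendix A.1 realizes $\beta=0$. Now fix a coin graph with maximal absorption time $H$. Merge its sinks into a vertex $0$, and call the other vertices $1,\ldots,n$. Put $x_i=h(i)/2$. Name the successors of each $i\ge1$ as $i^-$ and $i^+$, with $x_{i^-}\le x_{i^+}$. Then

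$$2x_i=1+x_{i^-}+x_{i^+}.\tag{10}$$

There is one experiment, with outcomes $0,\ldots,n$, further outcomes $1',\ldots,n'$, and a spare outcome $*$. Both answers and reports are the pairs $(j,\sigma)\in\{0,\ldots,n\}\times\{0,1\}$. Let $P_{j,\sigma}$ be the polytope of outcome distributions $q$ satisfying

$$
q(i')=q(i^-)+\sigma\,q(i)\qquad\text{for all }i\ge1\text{ with }i^+=j.\tag{11}
$$

A behavior consists of a pair $(j,\sigma)$ and a vertex $q$ of $P_{j,\sigma}$. Its only report is $(j,\sigma)$, and its only response rule is $q$. On this behavior, the answer $(j,\sigma)$ has loss $1$ if $q(j)>0$. All other losses are zero.

In a configuration with all losses positive, answer $a=(j,\sigma)$ must use report $a$. Its outcome law $q_a$ can then be any point of $P_{j,\sigma}$, and

$$q_a(j)\le\ell_a\le Cq_a(j).\tag{12}$$

*Lower bound on $G$.* For $m\le1$, set $\nu(i)=m^{x_i}/(8n+8)$ and $\nu(i')=\nu(i^-)$. Give the remaining mass, which is at least $3/4$, to $*$.

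Let $q_{(j,0)}=\nu$. Obtain $q_{(j,1)}$ from $\nu$ by moving mass $\nu(i)$ from $*$ to $i'$ for every $i$ with $i^+=j$. These distributions satisfy (11). By (10), each moved mass equals

$$\nu(i)=\sqrt{m\,\nu(j)\,\nu(i')}.$$

Since $\ell_{(j,\sigma)}\ge\nu(j)$ and $\nu(i')\le\nu(*)$, this is an $(n+1)^2m$-configuration. It follows that $G(m)\ge m^{H/2}/C$. In particular, the goal is nontrivial.

*Upper bound on $G$.* Take an $m$-configuration with all losses positive and $m$ small. Write $y_j=\nu(j)$. By (6), (7), and (12), we have $\ell_{(j,\sigma)}\asymp y_j$.

Fix $i\ge1$. Put $j=i^+$, $t=my_j$, and $q_\sigma=q_{(j,\sigma)}$. By (6), for every outcome $v$,

$$q_\sigma(v)\le2\nu(v)+Ct,\qquad \nu(v)\le2q_\sigma(v)+Ct.$$

Since $q_0(i')=q_0(i^-)$, these bounds give $\nu(i')\le4y_{i^-}+Ct$. By (11) and (7),

$$
q_1(i)=\big[q_1(i')-q_0(i')\big]+\big[q_0(i^-)-q_1(i^-)\big]\le C\big(t+\sqrt{t\,y_{i^-}}\big).
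$$

Also $y_i\le2q_1(i)+Ct$. Hence, with $m'=Cm<1$,

$$
y_i\le\max\big\{m'y_{i^+},\ \sqrt{m'y_{i^+}y_{i^-}}\big\}.
$$

Put $d_i=y_i/(m')^{x_i}$. Equation (10) gives $1+x_{i^+}-x_i\ge1/2$, and therefore

$$
d_i\le\max\big\{\sqrt{m'}\,d_{i^+},\ \sqrt{d_{i^+}d_{i^-}}\big\}.
$$

If a vertex $i\ge1$ maximizes $d$, then both its successors do too. The sink is reachable from every vertex, so $\max_id_i=d_0\le1$. Thus $\min_jy_j\le(m')^{H/2}$, and $G(m)\le Cm^{H/2}$. Together with (8), this proves statement 2.

**Part IV: The shape of the list.** Absorption times solve a nonsingular linear system with rational coefficients, so they are rational.

A non-sink has $h\ge1$. If it has $h<2$, one successor must be a sink, and the other has a value $h'$ satisfying $2-h'=2(2-h)$. Repeating this argument shows that $h=2-2^{1-j}$ for an integer $j$.

Suppose that the maximum $H$ exceeds $2$. A maximizing vertex has no sink as a successor, since that would give $H\le1+H/2$. Its successors cannot both have value $1$. One therefore has value at least $3/2$, and $H\ge9/4$.

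The values $2-2^{1-j}$, for $j\ge0$, are attained by paths in which each non-sink also has an edge to the sink. A vertex with a loop and an edge to the sink gives $2$. A vertex whose successors have values $1$ and $3/2$ gives $9/4$.

Finally, let $H\ge3$ be rational, with denominator $n$. Take as vertices $0$, $1$, and the multiples of $1/n$ in $[2,H]$. Let $0$ be a sink, and draw the following edges.

- Send both edges from $1$ to $0$.
- From $h\in[2,3)$, send edges to $j$ and $2h-2-j$, choosing $j\in\{0,1\}$ so that the latter lies in $[2,3)$.
- Send both edges from $h\ge3$ to $h-1$.

By Lemma 1, each label is the absorption time of its vertex, so $H\in\mathcal H$. Substituting these values into $2/(H+2)$ proves statement 3. $\square$

# E Proof of the transparent and noiseless cases

*Proof of Theorem 3.* We use $G$ from Appendix D.

**Part I: Transparent candidates.** A report determines the behavior, so each $\ell_a$ is an entry of the loss table. Hence $G$ takes finitely many values. Near $0$, it is either zero or bounded below, which gives $\beta=0$ or $\beta=1$.

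**Part II: Noiseless observation.** Take a ladder of least height $k$, so that level $k$ is occupied. Draw an answer $a'$ with probability proportional to $m^{k-\lambda(a')}$, and let $\nu$ be the law of $v_{a'}$.

Define $\mu_a$ from the same draw. If $a'=a$ or $\lambda(a')<\lambda(a)$, use the situation $(b_a,u_a,v_a)$. Otherwise, use any faithful situation with report $u_a$ and outcome $v_{a'}$. Then

$$
\ell_a\ge m^{k-\lambda(a)}/C,\qquad |q_a-\nu|\le Cm^{k-\lambda(a)+1}.
$$

This is a $Cm$-configuration, so $G(m)\ge m^{k-1}/C$.

Conversely, take an $m$-configuration with all losses positive and $m$ small. For each $a$, choose a situation $(b_a,u_a,v_a)$ on which $a$ has positive loss and whose $\mu_a$-mass is at least $\ell_a/C$. By (6), $\nu(v_a)\ge\ell_a/C$.

Write $a\to a'$ if $u_a$ and $v_{a'}$ are incompatible. In that case $q_a(v_{a'})=0$, so $\nu(v_{a'})\le4m\ell_a$ and $\ell_{a'}\le Cm\ell_a$. For small $m$, this relation has no cycles.

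Let $\lambda(a)$ be the number of vertices on a longest path starting at $a$. Then $a\to a'$ implies $\lambda(a)>\lambda(a')$, so we have a ladder. Its height is at least $k$, and hence $\min_a\ell_a\le(Cm)^{k-1}$.

Thus $G(m)\asymp m^{k-1}$, and (8) gives $\beta=1/k$. If no ladder exists, the same argument shows that $G$ vanishes near $0$, so $\beta=0$.

**Part III: The unending game.** If $\beta=0$, there is a $\gamma$ with $R(\mu)\le\gamma I(\mu)$ for every faithful $\mu$. Use the learner from Part I of Appendix C, restricting $\Omega$ to faithful situations, so that $D=0$.

Give candidate $i$ the initial weight $1/(i(i+1))$. In round $t$, apply the update with $\delta=2^{-t}$ to the normalized weights of the first $2^t$ candidates, preserving their total weight. Candidate $j_*$ is omitted in at most $\log_2j_*$ rounds. Telescoping over the other rounds bounds the expected total loss by

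$$\log_2j_*+\gamma\ln\big(j_*(j_*+1)\big)+1.$$

Now suppose that observation is noiseless and $\beta>0$. Fix a ladder and a learner. Assign to each answer $a$ a distinct candidate, called its *holder*. The holder reports $u_a$. All other candidates report $u_{a_0}$, where $a_0$ has the lowest level.

In each round, let $a'$ be a most likely answer of the learner on the sequence constructed so far. Show the outcome $v_{a'}$. Then replace every holder above level $\lambda(a')$ by a candidate that has never been a holder. This sequence does not depend on the learner's random bits.

Among the answers selected infinitely often, choose $a^*$ of lowest level. Its holder is replaced only finitely often. Let $j_*$ be its final holder.

Before becoming a holder, $j_*$ reports $u_{a_0}$, which is compatible with every outcome shown. Afterward, no answer below level $\lambda(a^*)$ is selected, so its report is still compatible with every outcome. We can therefore give $\mathcal M_*$ and $\mathcal M_{j_*}$ a common behavior in every round. Choose $b_{a^*}$ in each of the infinitely many rounds in which $j_*$ is the holder and $a^*$ is selected.

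Each such round has expected loss at least $\ell(a^*,b_{a^*})/|\mathcal A|>0$. The expected total loss is infinite. $\square$
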